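# Intrinsic Rewards in Online LQR Converge to the Advantage Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Rewards LQR (IR-LQR) learns to control an unknown linear system by subtracting $g_tV_t^{-1}$, a scaled inverse of the data covariance, from the stage cost. We ask what this bonus converges to. If the controller is updated slightly more often than at each doubling of $\det V_t$, the bonus converges almost surely to the advantage function of the true system. Consequently, the regret is asymptotically exactly $mg_T$, where $m$ is the number of inputs, and the data form the best experiment available at that regret. We show that the classical, intractable OFU-LQ rule has the same limit for an explicit $g_t$. To our knowledge, these are the first exact regret formulas for optimistic online LQR. Under the published doubling rule, the regret eventually lies between $0.7\,mg_T$ and $6.5\,mg_T$, and with an accurate prior the semidefinite fallback is called at all but finitely many updates. We give a replacement that needs one standard Riccati equation and one eigenvector per update.

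## I. Introduction

Exploration bonuses are a standard way of making a reinforcement learning agent collect informative data. Their analysis usually ends with an upper bound on the regret. Such a bound says neither how much the agent really explores nor whether it explores in the right directions.

These questions can be made precise in the online linear quadratic regulator (LQR) problem. Bartos et al. [1] proposed IR-LQR, whose synthesis step is, informally,

$$K_t=\arg\min_K J^{\rm LQR}\big(K,\hat\Theta_t,\operatorname{diag}(Q,R)-g_tV_t^{-1}\big).$$

Here $\hat\Theta_t$ is the model estimate and $V_t$ is the empirical state-input covariance matrix. Both $g_t$ and $V_t$ diverge, so the limit of the bonus is not obvious. We show that it is

$$\begin{bmatrix}x\\u\end{bmatrix}^{\top} g_tV_t^{-1}\begin{bmatrix}x\\u\end{bmatrix}\longrightarrow (u-K_\star x)^\top(R+B_\star^\top PB_\star)(u-K_\star x),$$

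where $K_\star$ and $P$ are the optimal gain and Riccati solution of the true system. In the limit, the learner is refunded exactly the cost of any deviation from optimal control.

### A. Related Work

*Learning the LQR.* Regret $\tilde O(\sqrt T)$ is achieved by optimism [1]–[4] and by certainty equivalence with probing noise [5], [6], [8], and the order $\sqrt T$ is unavoidable in general [6], [7], [11]. The analyses of the optimistic methods give only upper bounds. The closest results to ours are by Wang and Janson, who study isotropic probing noise. They prove $O_p(\sqrt T)$ regret [10], and exact asymptotics in probability when the probing energy grows at least like $\sqrt T\log^\alpha T$ with $\alpha>3/2$ [9]. Their excitation is prescribed in advance, whereas ours is produced by feedback and has to be determined. We borrow from [10] the idea of bounding the estimation error in terms of itself.

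*Stability of optimistic algorithms.* Least squares is asymptotically normal when the design has a deterministic equivalent [12]. This property is known for UCB [13] and for LinUCB on the unit ball [14], where the weak eigenvalues of the design equalize and an iterated-logarithm error bound is used. In a small-gap regime, LinUCB approaches a D-optimal design [15]. These results concern static linear rewards. In LQR the cost is nonlinear in the parameter, and the attainable covariances depend on the unknown system.

*Experiment design.* Pronzato [16] linked variance bonuses to D-optimal design in static regression. Wagenmaker et al. [17] design experiments that minimize the cost of the final controller, without charging for regret.

### B. Contribution

We determine the limits of the bonus, the covariance and the regret of IR-LQR for regularly varying scales $g_t$. The limits hold almost surely if $g_t\gg\sqrt{t\log\log t}$, and in probability if $g_t\gg\sqrt t$. The resulting tradeoff between regret and accuracy improves on that of [9] by a factor that can be arbitrarily large. We also find the exact regret of OFU-LQ [2], and remove the semidefinite program (SDP) from IR-LQR.

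**Outline:** Sections II and III describe the problem and the algorithms. Section IV states the results and Section V concludes. All proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|M\|_V=\|MV^{1/2}\|_F$ for $V\succeq0$. Vertical stacking is written $[I;K]$. We write $f\sim g$ if $f/g\to1$, $f\lesssim g$ if $f=O(g)$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Convergence in distribution is denoted by $\Rightarrow$.

## II. Problem Formulation

The system is

$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_0=0,\tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and i.i.d. noise $w_t\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. Put $\Theta_\star=[A_\star\ B_\star]$, $z_t=[x_t;u_t]$ and $W=\operatorname{diag}(Q,R)\succ0$.

If $K$ stabilizes $\Theta$, let $\Sigma^K_\Theta$ be the stationary state covariance, and set

$$\tilde\Sigma^K_\Theta=[I;K]\Sigma^K_\Theta[I;K]^\top,\qquad J(K,\Theta)=\operatorname{tr}(W\tilde\Sigma^K_\Theta).$$

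The optimal gain of $\Theta$ is $K(\Theta)$. For the true system, let $P$ be the Riccati solution and write

$$K_\star=K(\Theta_\star),\quad L=A_\star+B_\star K_\star,\quad H=R+B_\star^\top PB_\star,\quad \Sigma=\Sigma^{K_\star}_{\Theta_\star},\quad\tilde\Sigma=\tilde\Sigma^{K_\star}_{\Theta_\star}.$$

The optimal cost is $J_\star=\sigma^2\operatorname{tr}P$, and the regret is $\mathcal R_T=\sum_{t<T}z_t^\top Wz_t-TJ_\star$.

The *advantage function* is $z\mapsto z^\top Zz$, where

$$Z=[-K_\star\ \ I]^\top H[-K_\star\ \ I]=W+\Theta_\star^\top P\Theta_\star-\operatorname{diag}(P,0).\tag{2}$$

The second equality is the Riccati equation. It implies, for every stabilizing $K$,

$$J(K,\Theta_\star)-J_\star=\operatorname{tr}(Z\tilde\Sigma^K_{\Theta_\star})=\|H^{1/2}(K-K_\star)\|^2_{\Sigma^K_{\Theta_\star}}.\tag{3}$$

As in [1], the learner knows a closed Frobenius ball $\mathcal C_0$ of radius $1/\lambda$ around a model $\hat\Theta_0$, and a closed Frobenius ball $\mathcal K$ of gains.

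**Assumption II.1.** We have $\Theta_\star\in\mathcal C_0$ and $K_\star\in\operatorname{int}\mathcal K$. There are $P_0\succ0$ and $\rho\in(0,1)$ such that $(A+BK)^\top P_0(A+BK)\preceq\rho^2P_0$ for all $[A\ B]\in\mathcal C_0$ and $K\in\mathcal K$.

The proofs of [1, Lemmas III.2, III.3] establish these properties when $\Theta_\star\in\mathcal C_0$ and $\lambda$ is large.

## III. Method

### A. Parameter Estimation

Define

$$V_t=\lambda I+\sum_{k<t}z_kz_k^\top,\qquad\check\Theta_t=\Big(\sum_{k<t}x_{k+1}z_k^\top+\lambda\hat\Theta_0\Big)V_t^{-1},\tag{4}$$

and let $\hat\Theta_t$ be the projection of $\check\Theta_t$ onto $\mathcal C_0$ in $\|\cdot\|_{V_t}$.

Let $X_t$ be the state block of $V_t$, let $\bar K_t=(V_t)_{ux}X_t^{-1}$, and let $S_t$ be the Schur complement of $X_t$. Thus $\bar K_t$ is the average past gain, and $S_t$ is the excitation that this gain does not explain. The matrix $S_t$ is nondecreasing in $t$, and

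$$V_t^{-1}=\operatorname{diag}(X_t^{-1},0)+[-\bar K_t\ \ I]^\top S_t^{-1}[-\bar K_t\ \ I].\tag{5}$$

With $Y_t=H^{1/2}S_tH^{1/2}$, the *pseudo-regret* is

$$\bar{\mathcal R}_t:=\operatorname{tr}(ZV_t)=\operatorname{tr}Y_t+\|H^{1/2}(\bar K_t-K_\star)\|_{X_t}^2.\tag{6}$$

The confidence sets are $\mathcal E_t=\{\Theta\in\mathcal C_0:\|\Theta-\hat\Theta_t\|_{V_t}\le\beta_t\}$, where

$$\beta_t=\sigma\sqrt{2n\log\big(n\det(V_t/\lambda)^{1/2}/\delta\big)}+\lambda^{-1/2}.$$

With probability at least $1-\delta$, they contain $\Theta_\star$ for all $t$ [1, Lemma III.1].

### B. Controller Synthesis

Given a scale $g_t>0$ and a cap $c>0$, IR-LQR sets $\mathcal V_t=g_tV_t^{-1}$ and solves

$$\min_{K\in\mathcal K}\ J(K,\hat\Theta_t)-\min\big\{\operatorname{tr}(\mathcal V_t\tilde\Sigma^K_{\hat\Theta_t}),\ c\operatorname{tr}\tilde\Sigma^K_{\hat\Theta_t}\big\}.\tag{7}$$

In [1], the cap is $c=c(\lambda)=O(1/\lambda)$ and the scale is

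$$g_t=L_J\big(\beta_t^2+2\bar\Theta\beta_t\|V_t\|^{1/2}\big)\tag{8}$$

for constants $L_J,\bar\Theta>0$. The minimization there is unconstrained, but its solution lies in $\mathcal K$ for large $\lambda$ [1, Lemma III.3], so it solves (7). It is computed from a Riccati equation if $\|\mathcal V_t\|\le c$, and from a *fallback* SDP otherwise.

We also consider the OFU-LQ rule [2],

$$\min_{K\in\mathcal K}\ \min_{\Theta\in\mathcal E_t}J(K,\Theta).\tag{9}$$

Ties may be broken by any adapted rule.

### C. Algorithm and Discussion

**Algorithm 1.** Set $\tau_0=0$. For $j=0,1,\dots$:

1. Synthesize $K_j$ from the data at time $\tau_j$.
2. Apply $u_t=K_jx_t$ until the first $t>\tau_j$ at which $\det V_t>(1+\eta_{\tau_j})\det V_{\tau_j}$ and $t-\tau_j\ge\underline\tau_t$. Call this time $\tau_{j+1}$.

**Assumption III.1.** The thresholds $\eta_t\in(0,1]$ are deterministic and nonincreasing, with limit $\eta$, and $1/\eta_t=O(\log t)$. The dwell time is adapted and satisfies $\underline\tau_t\asymp\log^2t$.

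The algorithm of [1] has such a dwell time and $\eta_t\equiv1$. Our exact limits require $\eta=0$. The number of updates is $O(\log T/\eta_T)$, so this costs only an arbitrarily slowly growing factor.

**Assumption III.2.** The scale is adapted and $g_t\asymp G(t)$ almost surely. Here $G:[1,\infty)\to(0,\infty)$ is deterministic and nondecreasing, $\sqrt t=O(G(t))$, and $G(st)/G(t)\to s^a$ for all $s>0$ and some $a\in[1/2,1)$.

We do not require the bonus to be optimistic.

## IV. Regret Analysis

Assumptions II.1 and III.1 hold throughout. The first three theorems concern rule (7) under Assumption III.2.

### A. The Limit of the Bonus

**Theorem IV.1.** Almost surely, $\lambda_{\min}(V_T)\gtrsim G(T)$, $V_T/T\to\tilde\Sigma$, and

$$|\mathcal R_T|+\bar{\mathcal R}_T=O\big(G(T)+T\log\log T/G(T)\big).$$

Moreover, $\mathcal R_T=O_p(G(T))$.

In particular, the scale $g_t=\gamma_1+\gamma_2\|V_t\|^{1/2}$ gives $O_p(\sqrt T)$ regret for all $\gamma_1\ge0$ and $\gamma_2>0$. This scale is used in the experiments of [1] but is not covered by the theory there. Our main result identifies the limit.

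**Theorem IV.2.** Suppose that $g_t\sim G(t)$ almost surely and $G(t)^2/(t\log\log t)\to\infty$.

(a) If $\eta=0$, then almost surely

$$g_TV_T^{-1}\to Z,\qquad \frac{S_T}{g_T}\to H^{-1},\qquad \frac{T\|\bar K_T-K_\star\|^2}{g_T}\to0,\qquad\mathcal R_T\sim\bar{\mathcal R}_T\sim mg_T.\tag{10}$$

If the growth condition is weakened to $G(t)^2/t\to\infty$, then (10) holds in probability.

(b) For any $\eta$, let $\theta=(1+\eta)^{-a/n}$ and let $\bar r$ be the largest root of $r=(1+\eta)(1+\log(r/\theta))$. Almost surely, all limit points of $\mathcal R_T/(mg_T)$ and $\lambda_{\min}(Y_T)/g_T$ lie in $[\theta,\bar r]$.

The scale is therefore a regret budget per input, which the algorithm spends in full whatever the system. By (2) and (3), the limiting weight $W-Z$ is a pure shaping term in the sense of [18]: it assigns the same cost $J_\star$ to every stabilizing gain. Its input block is $-B_\star^\top PB_\star\preceq0$.

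**Corollary IV.1.** Consider the algorithm of [1], with $\eta_t\equiv1$ and the scale (8). Almost surely,

$$g_T\sim2L_J\bar\Theta\sigma\sqrt{n(n+m/2)\|\tilde\Sigma\|\,T\log T},$$

and for all large $T$,

$$0.7\,mg_T\le\mathcal R_T\le6.5\,mg_T,\qquad\|\mathcal V_T\|\ge\lambda_{\min}(R)/6.5.$$

Hence its regret has exact order $\sqrt{T\log T}$. Once $\lambda$ is so large that $c(\lambda)<\lambda_{\min}(R)/6.5$, the fallback is called at all but finitely many updates. This is compatible with the regret bound of [1], and with its experiments of length $T=200$, in which the fallback was not used.

### B. The Value of Directed Exploration

By (6) and the inequalities between means, every input sequence satisfies

$$\det Y_T\le(\bar{\mathcal R}_T/m)^m,\qquad\operatorname{tr}Y_T^{-1}\ge m^2/\bar{\mathcal R}_T,\tag{11}$$

even if it is chosen with knowledge of $\Theta_\star$. The first quantity measures the information gained from excitation. The second governs the cost of the learned controller.

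**Theorem IV.3.** Under either set of hypotheses of Theorem IV.2(a), the ratio of the two sides of each bound in (11) tends to one in the same sense as (10). Writing $\check\Theta_T-\Theta_\star=[\Delta_A\ \Delta_B]$, the matrix

$$\big[\sqrt T(\Delta_A+\Delta_BK_\star)\Sigma^{1/2}\quad\sqrt{g_T}\,\Delta_BH^{-1/2}\big]$$

converges in distribution to one with i.i.d. $\mathcal N(0,\sigma^2)$ entries, and $\sigma^{-2}\|\check\Theta_T-\Theta_\star\|^2_{V_T}\Rightarrow\chi^2_{n(n+m)}$. Furthermore,

$$\mathcal R_T\cdot\big(J(K(\check\Theta_T),\Theta_\star)-J_\star\big)\Rightarrow m\sigma^2\|\Xi PL\|^2_\Sigma,\tag{12}$$

where $\Xi\in\mathbb R^{m\times n}$ has i.i.d. standard normal entries.

The limit in (12) has mean $m^2\kappa$, where $\kappa=\sigma^2\|PL\|_\Sigma^2$. For isotropic probing, [9, Theorems 2, 3] give regret asymptotic to $s_T\operatorname{tr}H$ and a standard Gaussian limit for $\sqrt{s_T}\Delta_B/\sigma$, where $s_T$ is the probing energy per input. The same calculation then gives the mean $\kappa\operatorname{tr}H\operatorname{tr}H^{-1}$.

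Intrinsic rewards thus gain the factor $\operatorname{tr}H\operatorname{tr}H^{-1}/m^2$, which grows without bound with the condition number of $H$. They do so although $H$ does not appear in the bonus.

### C. Comparison with Exact Optimism

**Theorem IV.4.** Use rule (9) with $\eta=0$, and suppose that $\Theta_\star\in\operatorname{int}\mathcal C_0$ and $L\ne0$. Let $\Gamma=\Sigma^{1/2}L^\top P^2L\Sigma^{1/2}$. Almost surely on the event that $\Theta_\star\in\mathcal E_t$ for all $t$, the limits (10) hold with

$$g_T=\gamma_\star\beta_T\sqrt T,\qquad\gamma_\star=\frac{\|\Gamma\|}{\sqrt{\operatorname{tr}\Gamma+m\|\Gamma\|/2}},$$

and $\beta_T^2\sim\sigma^2n(n+m/2)\log T$.

To first order, the nonconvex search over $\mathcal E_t$ therefore has the same regret and covariance as an intrinsic reward with one particular scale.

**Table I.** Asymptotics of online LQR algorithms. The last two rows assume $\eta=0$.

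| Method | Noise injection | Regret | Excitation $S_T$ |
|---|---|---|---|
| Isotropic probing [9] | yes | $\sim s_T\operatorname{tr}H$ in probability | $s_TI$ |
| Optimism [1]–[4] | no | at most $\tilde O(\sqrt T)$ | not determined |
| IR-LQR (this paper) | no | $\sim mg_T$ | $g_TH^{-1}$ |
| OFU-LQ (this paper) | no | $\sim m\gamma_\star\beta_T\sqrt T$ | $\gamma_\star\beta_T\sqrt T H^{-1}$ |

### D. Avoiding the Fallback

The limit (10) suggests a simpler rule. Fix $h>0$ and a unit vector $q\in\mathbb R^n$. At an update time $t$, solve the unmodified LQR problem for $\hat\Theta_t$ to obtain $\hat K$ and $\hat H$. Let $y$ be the smallest eigenvalue of $\hat H^{1/2}S_t\hat H^{1/2}$. Choose a corresponding unit eigenvector $p$ with $p^\top\hat H^{1/2}(\hat K-\bar K_t)q\ge0$, and apply the gain

$$\hat K+h\,\mathbf 1\{y<g_t\}\,\hat H^{-1/2}pq^\top.\tag{13}$$

**Proposition IV.1.** Suppose that $\mathcal C_0$ and $h$ are small enough for all gains (13) to lie in $\mathcal K$. Then Theorems IV.1–IV.3 hold with (13) in place of (7).

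## V. Conclusion

The intrinsic reward converges to the advantage function. This limit determines the regret, makes the collected data an optimal experiment, and also describes OFU-LQ. Our results are asymptotic and, like those of [1], assume an accurate prior model. For a fixed threshold $\eta>0$ we determine the regret up to explicit constants, and for $g_t\asymp\sqrt t$ we only bound it. The exact behavior in these two cases remains open.

## References

[1] M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, M. N. Zeilinger, "Optimistic online LQR via intrinsic rewards," arXiv:2603.28938, 2026.

[2] Y. Abbasi-Yadkori, C. Szepesvári, "Regret bounds for the adaptive control of linear quadratic systems," COLT, 2011.

[3] A. Cohen, T. Koren, Y. Mansour, "Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret," ICML, 2019.

[4] M. Abeille, A. Lazaric, "Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation," ICML, 2020.

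[5] H. Mania, S. Tu, B. Recht, "Certainty equivalence is efficient for linear quadratic control," NeurIPS, 2019.

[6] M. Simchowitz, D. Foster, "Naive exploration is optimal for online LQR," ICML, 2020.

[7] I. Ziemann, H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," arXiv:2201.01680.

[8] Y. Lu, Y. Mo, "Almost surely $\sqrt T$ regret for adaptive LQR," arXiv:2301.05537.

[9] F. Wang, L. Janson, "Exact asymptotics for linear quadratic adaptive control," JMLR, 2021; arXiv:2011.01364.

[10] F. Wang, L. Janson, "Rate-matching the regret lower-bound in the linear quadratic regulator with unknown dynamics," arXiv:2202.05799.

[11] Z. Liu, "Controller identifiability: The boundary between logarithmic and square-root local minimax regret in structured adaptive LQR," arXiv:2609.37063.

[12] T. L. Lai, C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," Ann. Statist., 1982.

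[13] K. Khamaru, C.-H. Zhang, "Inference with the upper confidence bound algorithm," preprint, 2024.

[14] W. Fan, K. Tan, Y. Wei, "Statistical inference under adaptive sampling with LinUCB," arXiv:2512.00222.

[15] Y. Liu, V. Y. F. Tan, Y. Xu, "Sampling allocation of LinUCB: Optimal design limits in the small-gap regime," arXiv:2610.06213.

[16] L. Pronzato, "Adaptive optimization and D-optimum experimental design," Ann. Statist., 2000.

[17] A. Wagenmaker, M. Simchowitz, K. Jamieson, "Task-optimal exploration in linear dynamical systems," ICML, 2021.

[18] A. Ng, D. Harada, S. Russell, "Policy invariance under reward transformations," ICML, 1999.

[19] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[20] N. Bingham, C. Goldie, J. Teugels, *Regular Variation*, Cambridge University Press, 1987.

## Appendix

Statements hold almost surely unless probabilities are mentioned. The constants $C$ and $C_\epsilon$, and those implied by $O$ and $\lesssim$, may depend on the sample path but not on time.

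On $\mathcal K\times\mathcal C_0$, the covariance $\Sigma^K_\Theta$ is smooth and satisfies $\sigma^2I\preceq\Sigma^K_\Theta\preceq CI$. The Riccati solution is smooth in the model and the weights near their true values. With $a'=(1+a)/2$, the theorems of Karamata and Potter [20, §1.5] give

$$\sum_{t\le T}G(t)/t\lesssim G(T),\qquad G(T)/G(t)\lesssim(T/t)^{a'}\quad(1\le t\le T).\tag{14}$$

Epoch $j$ is the interval $[\tau_j,\tau_{j+1})$, its length is $N_j$, and $j(t)$ is the epoch containing $t$. When $j$ is fixed, we write $\tau=\tau_j$, and $X,S,Y,V,\bar K,\hat\Theta,g,\beta,\mathcal E$ denote values at time $\tau$. We put $v=K_j-\bar K$, $\hat\Sigma=\Sigma^{K_j}_{\hat\Theta}$, and

$$\Omega_j(K)=[I;K]^\top V^{-1}[I;K]=X^{-1}+(K-\bar K)^\top S^{-1}(K-\bar K),\qquad\iota_j=\operatorname{tr}\Omega_j(K_j).$$

If $\tau<t\le\tau_{j+1}$ and $\Delta=X_t-X\succ0$, then

$$\bar{\mathcal R}_t-\bar{\mathcal R}_\tau=\|H^{1/2}(K_j-K_\star)\|_\Delta^2,\qquad S_t=S+v(X^{-1}+\Delta^{-1})^{-1}v^\top.\tag{15}$$

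For the second identity, use the coordinates $(x,u-\bar Kx)$, in which $V_t=\operatorname{diag}(X,S)+[I;v]\Delta[I;v]^\top$. Finally, let $r_t=\bar{\mathcal R}_t/(mG(t))$.

### A. Auxiliary results

The two lemmas in this subsection hold for any adapted synthesis rule with gains in $\mathcal K$.

**Lemma A.1.**

(a) We have $\|z_t\|^2=O(\log t)$. For each $\epsilon>0$ and every interval $[s,t)$ inside an epoch $j$,
$$\|X_t-X_s-(t-s)\Sigma^{K_j}_{\Theta_\star}\|\le\epsilon(t-s)+C_\epsilon\log(2t).$$

(b) The number of epochs starting before $T$ is $O(\log T/\eta_T)=O(\log^2T)$. The eigenvalues of $X_t$ and the norm $\|V_t\|$ are of exact order $t$. Also $\bar K_t=O(1)$ and $\tau_{j+1}=O(\tau_j)$.

(c) Call epoch $j$ *short* if $N_j-1<\underline\tau_{\tau_{j+1}-1}$. Short epochs satisfy $N_j=O(\log^2\tau_j)$. All others satisfy $N_j\iota_j\lesssim\eta_{\tau_j}$.

(d) If $\lambda_{\min}(S_t)\gtrsim\sqrt t$, then $\det V_{\tau_{j+1}}/\det V_{\tau_j}\to1+\eta$.

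(e) If $\bar{\mathcal R}_t=o(t)$, then $V_t/t\to\tilde\Sigma$ and $\bar K_t\to K_\star$. If (d) also applies, then $\limsup\tau_{j+1}/\tau_j\le(1+\eta)^{1/n}$.

*Proof.* (a) The common Lyapunov function gives $\|z_t\|\lesssim\max_{k<t}\|w_k\|=O(\sqrt{\log t})$.

For coordinates $i,l$ and sums over $s\le k<t$, the variable
$$\exp\Big(\pm\epsilon\sum x_{k,i}w_{k,l}-\tfrac12\epsilon^2\sigma^2\sum x_{k,i}^2\Big)$$
has mean one. Apply Markov's inequality to it, and Bernstein's inequality to $\sum(w_kw_k^\top-\sigma^2I)$, with failure probability $O(t^{-3})$. By Borel–Cantelli, simultaneously for all $s<t$,
$$\Big\|\sum x_kw_k^\top\Big\|+\Big\|\sum(w_kw_k^\top-\sigma^2I)\Big\|\le C\epsilon\big(t-s+\operatorname{tr}(X_t-X_s)\big)+C_\epsilon\log(2t).$$

Let $F=A_\star+B_\star K_j$, and let $E$ be the matrix to be bounded. Summing the outer products of $x_{k+1}=Fx_k+w_k$ shows that $E-FEF^\top$ obeys a bound of the same form. The inverse of $E\mapsto E-FEF^\top$ is uniformly bounded, and $\operatorname{tr}(X_t-X_s)\le n\|E\|+C(t-s)$. For small $\epsilon$, the term in $\|E\|$ can be absorbed on the left.

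(b) We have $\log\det V_T=O(\log T)$, and each completed epoch adds at least $\log(1+\eta_T)$. This gives the count. By (a), it follows that
$$X_t=\sum_{k<t}\Sigma^{K_{j(k)}}_{\Theta_\star}+o(t).\tag{16}$$
This gives the orders of $X_t$ and $V_t$, and $\bar K_t=O(1)$. Since $\det V_t=\det X_t\det S_t$ and $S_t$ is nondecreasing, both update conditions hold by time $C(\tau_j+1)$.

(c) The first claim follows from (b). In a late epoch that is not short, the determinant condition fails at $t=\tau_{j+1}-1$. Using $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and then (a),
$$\eta_\tau\ge\operatorname{tr}\big(V^{-1}(V_t-V)\big)=\operatorname{tr}\big(\Omega_j(K_j)(X_t-X)\big)\gtrsim N_j\iota_j.$$

(d) By (5), each step multiplies the determinant by $1+O(\log t/\sqrt t)$. The ratio is therefore $1+o(1)$ in short epochs and at most $1+\eta_\tau+o(1)$ in the others. It always exceeds $1+\eta_\tau$.

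(e) By (a), (b) and (15), $\sum_{\tau_j<t}N_j\|K_j-K_\star\|^2=o(t)$. Hence (16) gives $X_t/t\to\Sigma$, and (6) gives $\bar K_t\to K_\star$ and $S_t=o(t)$. Finally, $(\tau_{j+1}/\tau_j)^n\sim\det X_{\tau_{j+1}}/\det X\le\det V_{\tau_{j+1}}/\det V$. ∎

Let $M_t=\sum_{s<t}w_sz_s^\top$, and define the deterministic matrix $D_t=t\tilde\Sigma+G(t)\operatorname{diag}(0,H^{-1})$. Its inverse is $\operatorname{diag}((t\Sigma)^{-1},0)+Z/G(t)$. Together with (5), this gives

$$\begin{aligned}\operatorname{tr}(D_t^{-1}V_t)&=\operatorname{tr}(\Sigma^{-1}X_t)/t+mr_t,\\ \operatorname{tr}(V_t^{-1}D_t)&=t\operatorname{tr}(X_t^{-1}\Sigma)+t\|S_t^{-1/2}(\bar K_t-K_\star)\|_\Sigma^2+G(t)\operatorname{tr}Y_t^{-1}.\end{aligned}\tag{17}$$

**Lemma A.2.** There are random variables $\zeta_k\ge0$ with $\mathbb P(\zeta_k>s)\le2ne^{-s}$ such that, on the event $\lambda_{\min}(S_t)\gtrsim G(t)$,
$$\|M_t\|^2_{V_t^{-1}}+\|\hat\Theta_t-\Theta_\star\|_{V_t}^2\lesssim1+\log(1+r_t)+\zeta_k,\qquad2^k\le t<2^{k+1}.$$
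In particular, $\zeta_k=O(\log k)$ by Borel–Cantelli.

*Proof.* Let $V_t^0=V_t-\lambda I$. By [19, Theorem 1], for a deterministic $D\succ0$ and each row $M_{t,l}$ of $M_t$, with probability at least $1-e^{-s}$,
$$\|M_{t,l}\|^2_{(D+V_t^0)^{-1}}\le\sigma^2\big(\log\det(I+D^{-1}V_t^0)+2s\big)\quad\text{for all }t.$$
Let $\zeta_k$ be the least $s\ge0$ for which this holds for all rows and all integers $i\ge0$, with $D=2^{-i}D_{2^k}$ and with $s+i$ in place of $s$. A union bound gives the tail estimate.

On the stated event, (6) shows that both traces in (17) are $O(1+r_t)$. Also $D_{2^k}\preceq D_t\preceq CD_{2^k}$. We can therefore choose $i$ with $2^i\lesssim1+r_t$ and $D\preceq V_t$. Then $V_t^{-1}\preceq2(D+V_t^0)^{-1}$ and $\operatorname{tr}(D^{-1}V_t^0)\lesssim(1+r_t)^2$, which proves the bound on $M_t$.

The second bound follows from
$$\check\Theta_t-\Theta_\star=\big(M_t+\lambda(\hat\Theta_0-\Theta_\star)\big)V_t^{-1},\tag{18}$$
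because the projection is nonexpansive in $\|\cdot\|_{V_t}$. ∎

By (1) and (2),
$$z_t^\top Wz_t=z_t^\top Zz_t+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+2w_t^\top P\Theta_\star z_t+w_t^\top Pw_t.$$
Summing gives
$$|\mathcal R_T-\bar{\mathcal R}_T|\lesssim\log T+\sqrt T\,\|M_T\|_{V_T^{-1}}+\Big|\sum_{t<T}(w_t^\top Pw_t-J_\star)\Big|.\tag{19}$$
The last sum has centered i.i.d. terms, so it is $O_p(\sqrt T)$ and almost surely $O(\sqrt{T\log\log T})$.

### B. Properties of the synthesis

Let $b_j(K)=g\operatorname{tr}(\Omega_j(K)\Sigma^K_{\hat\Theta})$ be the uncapped bonus in (7). Call epoch $j$ an *$\alpha$-burst* if $b_j(K_j)\ge\alpha$. Rule (7) enters the proofs only through the next lemma.

**Lemma A.3.**

(a) There are $\alpha,\epsilon_0>0$ such that every epoch that is not an $\alpha$-burst has $S\succeq\epsilon_0gI$.

If $\hat\Theta_t\to\Theta_\star$, the following also hold for each $\epsilon\in(0,1)$.

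(b) There is $\alpha>0$ such that every sufficiently late epoch that is not an $\alpha$-burst has $Y\succeq(1-\epsilon)gI$.

(c) With $e_j=\|\hat\Theta-\Theta_\star\|_F^2+g^2/\tau^2$, for all large $j$,
$$\|H^{1/2}(K_j-K_\star)\|^2_{\hat\Sigma}\le(1+\epsilon)\,g\,\|S^{-1/2}v\|^2_{\hat\Sigma}+C_\epsilon e_j.$$

*Proof.* Write $\hat J=J(\cdot,\hat\Theta)$. Comparing the objective (7) at $K_j$ and at any $K\in\mathcal K$ gives
$$b_j(K_j)\ge\min\{b_j(K),c\sigma^2\}-\big(\hat J(K)-\min_{\mathcal K}\hat J\big).\tag{20}$$
Fix a unit vector $q\in\mathbb R^n$.

(a) The functions $\hat J$ are uniformly Lipschitz. For a small fixed $h>0$, take a ball of radius $h$ inside $\mathcal K$ that contains a minimizer of $\hat J$. On this ball, $\hat J-\min_{\mathcal K}\hat J\le c\sigma^2/2$.

Let $K^c$ be its center, and let $p$ be a unit eigenvector of $S$ for $s=\lambda_{\min}(S)$. One of $K=K^c\pm hpq^\top$ has $|p^\top(K-\bar K)q|\ge h$, and hence $b_j(K)\ge g\sigma^2h^2/s$. If $s\le gh^2/c$, then (20) gives $b_j(K_j)\ge c\sigma^2/2$.

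(b) Suppose that $y=\lambda_{\min}(Y)<(1-\epsilon)g$, with unit eigenvector $p$. The matrix $U=H^{-1/2}pq^\top\Sigma^{-1/2}$ satisfies $\|H^{1/2}U\|_\Sigma^2=1$ and $\|S^{-1/2}U\|_\Sigma^2=1/y$. By the parallelogram law, one of $K=K_\star\pm hU$ has $\|S^{-1/2}(K-\bar K)\|_\Sigma^2\ge h^2/y$.

Fix $h>0$, independently of $j$, so small that $2h^2\le c\sigma^2$, that $K\in\mathcal K$, and that $\Sigma^K_\Theta$ lies between $(1-\epsilon/4)\Sigma$ and $(1+\epsilon/4)\Sigma$ for $\Theta$ near $\Theta_\star$. For large $j$,
$$b_j(K)\ge h^2\frac{1-\epsilon/4}{1-\epsilon}\ge h^2(1+3\epsilon/4).$$
By (3) and the uniform convergence $\hat J\to J(\cdot,\Theta_\star)$, we have $\hat J(K)-\min_{\mathcal K}\hat J\le h^2(1+\epsilon/4)+o(1)$. Thus (20) gives $b_j(K_j)\ge h^2\epsilon/4$ for large $j$.

(c) The function $J'(K)=\hat J(K)-g\operatorname{tr}(X^{-1}\Sigma^K_{\hat\Theta})$ is the LQR cost of $\hat\Theta$ with weights $(Q-gX^{-1},R)$, and $gX^{-1}\to0$. For large $j$, its optimal gain $K'$ therefore lies in $\mathcal K$ and satisfies $\|K'-K_\star\|^2\lesssim e_j$. Its analogue $H'$ of $H$ tends to $H$.

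Once $gX^{-1}\preceq cI$, the objective (7) at $K'$ is at most $J'(K')$. At $K_j$ it is at least $J'(K_j)-g\|S^{-1/2}v\|^2_{\hat\Sigma}$. Applying (3) to $J'$ gives
$$\|H'^{1/2}(K_j-K')\|^2_{\hat\Sigma}=J'(K_j)-J'(K')\le g\|S^{-1/2}v\|_{\hat\Sigma}^2.$$
Young's inequality completes the proof. ∎

**Lemma A.4.** For each $\alpha>0$, the $\alpha$-bursts starting by time $T$ have total length $o(T)$. Moreover, $\lambda_{\min}(S_t)\ge\lambda_{\min}(V_t)\gtrsim G(t)$ and $\hat\Theta_t\to\Theta_\star$.

*Proof.* In a burst, $\alpha\lesssim G(\tau_j)\iota_j$. By Lemma A.1(c), its length is $O(G(\tau_j))$. The total length is thus $O(G(T)\log^2T)=o(T)$.

Take $\alpha$ from Lemma A.3(a). Let $j$ be the last epoch with $\tau_j\le t$ that is not an $\alpha$-burst. Then $\tau_{j+1}\ge t-o(t)$, so $\tau_j\gtrsim t$. Hence $\lambda_{\min}(S_t)\ge\epsilon_0g_{\tau_j}\gtrsim G(t)$, and (5) gives the bound on $V_t$. Since $r_t=O(t)$, Lemma A.2 yields $\|\hat\Theta_t-\Theta_\star\|_F^2\lesssim\log t/G(t)\to0$. ∎

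### C. Proofs of Theorems IV.1 and IV.2 and Corollary IV.1

*1) Regret in one epoch.* Let $\tau+\log^{3/2}\tau\le t\le\tau_{j+1}$. For large $j$, this range includes $t=\tau_{j+1}$. By Lemma A.1(a) and consistency, $\Delta=X_t-X=(t-\tau)(\hat\Sigma+o(1))$.

Put $d_X=\det X_t/\det X$ and $d_S=\det S_t/\det S$. From $\Delta\preceq(d_X-1)X$ we get $(X^{-1}+\Delta^{-1})^{-1}\succeq\Delta/d_X$. Therefore (15) gives
$$\|S^{-1/2}v\|_\Delta^2\le d_X(d_S-1)\le d_Xd_S\log d_S.$$
By Lemma A.1(d), $d_Xd_S\le1+\eta+o(1)$. Lemma A.3(c) now shows that, for each $\epsilon>0$ and large $j$,
$$\bar{\mathcal R}_t-\bar{\mathcal R}_\tau\le(1+\eta+\epsilon)\,g\log\frac{\det Y_t}{\det Y}+C_\epsilon N_je_j.\tag{21}$$

*2) Summation.* Choose $\gamma>\limsup g_t/G(t)$ and $0<\theta'<\liminf\lambda_{\min}(Y_t)/G(t)$. Then $f_t=\log\det(Y_t/(\theta'G(t)))$ is nonnegative for large $t$. Since $G$ is nondecreasing,
$$\begin{aligned}G(t)\log\frac{\det Y_{t+1}}{\det Y_t}&=G(t)(f_{t+1}-f_t)+mG(t)\log\frac{G(t+1)}{G(t)}\\&\le G(t+1)(f_{t+1}+m)-G(t)(f_t+m).\end{aligned}$$
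This bound telescopes, and $f_T\le m\log(r_T/\theta')$ by (11).

Sum (21) up to time $T$, using $g_{\tau_j}\le\gamma G(t)$ for $t\ge\tau_j$. The initial epochs, and a final interval too short for (21), contribute $O(\log^3T)$. By (14) and $G(t)/t\to0$, the terms $N_jg^2/\tau^2$ sum to $o(G(T))$. We obtain
$$r_T\le(1+\eta+\epsilon)\gamma\Big(1+\log\frac{r_T}{\theta'}\Big)+C_\epsilon\frac{E_T}{G(T)}+o(1),\tag{22}$$
where $E_T=\sum_{\tau_j<T}N_j\|\hat\Theta_{\tau_j}-\Theta_\star\|_F^2$.

*3) The estimation error.* The epochs starting in $[2^k,2^{k+1})$ have total length $O(2^k)$. Those among them that start before $T$ satisfy $r_{\tau_j}\le r_TG(T)/G(2^k)$. Lemmas A.2 and A.4, together with (14), give
$$E_T\lesssim\frac T{G(T)}\big(1+\log(1+r_T)+\bar\zeta_T\big),\qquad\bar\zeta_T=\sum_{2^k\le T}(2^k/T)^{1-a'}\zeta_k.$$
Here $\sup_T\mathbb E\bar\zeta_T<\infty$ and $\bar\zeta_T=O(\log\log T)$.

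Put $\xi_T=T(1+\bar\zeta_T)/G(T)^2$. Since $T/G(T)^2$ is bounded, (22) gives $r_T\lesssim1+\log(1+r_T)+\xi_T$. Consequently,
$$r_T\lesssim1+\xi_T,\qquad E_T/G(T)\lesssim\xi_T,\qquad\|M_T\|^2_{V_T^{-1}}\lesssim1+\bar\zeta_T.\tag{23}$$
By (19), $\mathcal R_T-\bar{\mathcal R}_T$ is $O_p(\sqrt T)$ and almost surely $O(\sqrt{T\log\log T})$. With Lemmas A.1(e) and A.4, this proves Theorem IV.1.

*4) The constants.* Suppose now that $g_t\sim G(t)$. Take $\alpha$ from Lemma A.3(b), and choose $j$ as in Lemma A.4. By Lemma A.1(e), $\tau_j\ge((1+\eta)^{-1/n}-o(1))t$. Since $Y_t\succeq(1-\epsilon)g_{\tau_j}I$ and $\epsilon$ is arbitrary,
$$\liminf\lambda_{\min}(Y_t)/G(t)\ge\theta.\tag{24}$$

Under the growth condition, $\xi_T\to0$, so $r=\limsup r_T$ is finite. Letting $\epsilon\to0$, $\gamma\to1$ and $\theta'\to\theta$ in (22) gives $r\le(1+\eta)(1+\log(r/\theta))$. Thus $r\le\bar r$. Since $\lambda_{\min}(Y_T)/G(T)\le r_T$ and $\mathcal R_T-\bar{\mathcal R}_T=o(G(T))$, part (b) of Theorem IV.2 follows.

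If $\eta=0$, then $\theta=\bar r=1$. Equations (6) and (24) force $Y_T/g_T\to I$ and $T\|\bar K_T-K_\star\|^2=o(g_T)$. Substituting into (5) gives $g_TV_T^{-1}\to Z$, which proves (10).

If only $G(t)^2/t\to\infty$, then $\xi_T\to0$ in probability. Every subsequence has a further subsequence along which this holds almost surely, and the same argument applies along it.

*5) The corollary.* By Lemma A.1(b), the scale (8) is of order $\sqrt{t\log t}$. Theorem IV.1 and (6) show that all eigenvalues of $S_t$ have this order. Hence $\log\det V_t\sim(n+m/2)\log t$ and $\|V_t\|\sim t\|\tilde\Sigma\|$, which gives the formula for $g_T$.

Theorem IV.2(b) now applies with $\theta\ge2^{-1/2}>0.7$. Since $2(1+\log(6.5\sqrt2))<6.5$ and $r-2\log r$ increases for $r>2$, we have $\bar r<6.5$. Finally, $\|\mathcal V_T\|\ge g_T\|S_T^{-1}\|\ge\lambda_{\min}(R)\,g_T/\lambda_{\min}(Y_T)$. ∎

### D. Proof of Theorem IV.3

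The claim about (11) follows from (10). Write $D_T=\Psi_T\Psi_T^\top$, where
$$\Psi_T=\big[\sqrt T\,[I;K_\star]\Sigma^{1/2}\quad\sqrt{G(T)}\,[0;H^{-1/2}]\big].$$
Both traces in (17) tend to $n+m$. Since $s+1/s\ge2$ for $s>0$, with equality only at $s=1$, we get $\Psi_T^{-1}V_T\Psi_T^{-\top}\to I$ in probability.

Also $\max_{t<T}\|\Psi_T^{-1}z_t\|^2\lesssim\log T/G(T)\to0$, which implies the conditional Lindeberg condition. By the martingale central limit theorem, $M_T\Psi_T^{-\top}$ converges to a matrix with i.i.d. $\mathcal N(0,\sigma^2)$ entries. By (18), so does $(\check\Theta_T-\Theta_\star)\Psi_T$. The $\chi^2$ limit follows.

For (12) we use a derivative formula from [6]. Along a perturbation with $\dot A+\dot BK_\star=0$, differentiating the Riccati equation gives $\dot P=L^\top\dot PL$, so $\dot P=0$. Differentiating $RK+B^\top P(A+BK)=0$ then gives $\dot K=-H^{-1}\dot B^\top PL$. Therefore
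$$K(\check\Theta_T)-K_\star=-H^{-1}\Delta_B^\top PL+O_p\big(T^{-1/2}+G(T)^{-1}\big).$$
It follows that $\sqrt{g_T}H^{1/2}(K(\check\Theta_T)-K_\star)\Rightarrow\sigma\Xi PL$. Now apply (3) and $\mathcal R_T\sim mg_T$. ∎

### E. Proof of Theorem IV.4

Work on the event in the theorem. Set $G(t)=\sigma\sqrt{n(n+m/2)\,t\log(2t)}$, $\nu=\|\Gamma\|$ and $J^\circ(\Theta)=\min_{K\in\mathcal K}J(K,\Theta)$. Note that $\beta_t^2\asymp\log t$.

The cost $J(K,\Theta)$ is a smooth function of $K$ and the closed loop $F=\Theta[I;K]$. Its gradient in $F$ at $(K_\star,L)$ is $2PL\Sigma$. Under $K_j$, the closed loops of two models in $\mathcal E$ differ by at most $2\beta\sqrt{\iota_j}$. Hence (9) implies
$$J(K_j,\Theta)-\min_{\mathcal E}J^\circ\lesssim\beta\sqrt{\iota_j}\qquad\text{for all }\Theta\in\mathcal E.\tag{25}$$

*1) A first regret bound.* Let $\Lambda_k=1+\log(\det V_{2^k}/\det V_{2^{k-1}})$, which is $O(k)$. Let $I_k$ consist of the times in $[2^{k-1},2^k)$ that are not in short epochs. Only $O(k^4)$ times are excluded.

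At most two epochs cross the ends of this interval, and each completed epoch raises $\log\det V_t$ by at least $\eta_{\tau_j}/2$. Lemma A.1(c) therefore gives
$$\sum_{t\in I_k}\iota_{j(t)}\lesssim\Lambda_k.\tag{26}$$
Taking $\Theta=\Theta_\star$ in (25) gives $\|K_j-K_\star\|^2\lesssim\beta\sqrt{\iota_j}$. By Lemma A.1(a) and Cauchy–Schwarz,
$$\bar{\mathcal R}_{2^k}-\bar{\mathcal R}_{2^{k-1}}\lesssim G(2^k)\sqrt{\Lambda_k}.\tag{27}$$
In particular, $\bar{\mathcal R}_t=o(t)$, so $X_t/t\to\Sigma$ and $\bar K_t\to K_\star$.

*2) The order of the excitation.* Fix a unit vector $q$ with $L^\top Pq\ne0$. For a unit vector $p\in\mathbb R^m$, let $\Pi(K)=qp^\top[-K\ \ I]$ and $U=-H^{-1}pq^\top PL$. Under the gain $K_\star+hU$, the perturbation $h\Pi(K_\star)$ changes the closed loop by $h^2qp^\top U$. Thus
$$J\big(K_\star+hU,\Theta_\star+h\Pi(K_\star)\big)=J_\star-h^2(p^\top H^{-1}p)\|q^\top PL\|_\Sigma^2+O(|h|^3).$$

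The function $J^\circ$ is smooth near $\Theta_\star$, so its second derivative along $\Pi(K_\star)$ is negative, uniformly in $p$. By continuity, there are $c_0,h_0>0$ with the following property. The ball of radius $2h_0$ around $\Theta_\star$ lies in $\mathcal C_0$, and on it the second derivative of $J^\circ$ along $\Pi(\bar K)$ is at most $-c_0$ for large $j$.

Fix $\epsilon\in(0,1)$ with $\epsilon\operatorname{diam}\mathcal C_0\le h_0$. The model $\Theta^c=\Theta_\star+\epsilon(\hat\Theta-\Theta_\star)$ satisfies $\|\Theta^c-\hat\Theta\|_V\le(1-\epsilon)\beta$. Let $p$ be an eigenvector for $s=\lambda_{\min}(S)$, so that $\|\Pi(\bar K)\|_V^2=s$. Take
$$h=\min\{\epsilon\beta/\sqrt s,\ h_0/\|\Pi(\bar K)\|_F\}.$$
Both models $\Theta^c\pm h\Pi(\bar K)$ lie in $\mathcal E$, and one of them has $J^\circ\le J^\circ(\Theta^c)-c_0h^2/2$. Applying (25) at $\Theta^c$ gives $h^2\lesssim\beta\sqrt{\iota_j}$, that is,
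$$\iota_j\gtrsim\min\{\beta^2/s^2,\ \beta^{-2}\}.$$

Let $s_k=\lambda_{\min}(S_{2^k})$. Then (26) gives $\min\{G(2^k)^2/s_k^2,\,2^k/k\}\lesssim\Lambda_k$. As $\Lambda_k=O(k)$, we conclude that $G(2^k)/s_k\lesssim\sqrt{\Lambda_k}$.

Put $\phi_k=r_{2^k}+G(2^k)/s_k$. By (27), and by (6) with $\det V_t=\det X_t\det S_t$,
$$\phi_k\le\tfrac34\phi_{k-1}+C\sqrt{\Lambda_k},\qquad\Lambda_k\lesssim1+\log(1+\phi_k)+\log(1+\phi_{k-1}).$$
Thus $\phi_k\le\frac34\phi_{k-1}+\frac1{10}(\phi_k+\phi_{k-1})+C$, and $\phi_k$ is bounded. Consequently, $\bar{\mathcal R}_t$ and all eigenvalues of $S_t$ have exact order $G(t)$.

It follows that $\beta_t\sqrt t\sim G(t)$. Lemma A.2 gives $\|\hat\Theta_t-\Theta_\star\|_{V_t}=o(\beta_t)$, and Lemma A.1(e) gives $\mu_j:=N_j/\tau_j\to0$.

*3) The local problem.* Write $G=G(\tau)$. The set $\mathcal E$ now lies between two $\|\cdot\|_V$-balls around $\Theta_\star$ of radii $(1\pm o(1))\beta$. These have Frobenius radius $O(\sqrt{G/\tau})$, so the constraint $\mathcal C_0$ is eventually inactive. Parametrize gains as
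$$K=K_\star+\sqrt{G/\tau}\,H^{-1/2}U\Sigma^{-1/2}.$$
Let $U_j$ and $\bar U_j$ correspond to $K_j$ and $\bar K$. The first is bounded because $K_j=K(\Theta)$ for some $\Theta\in\mathcal E$. The second is bounded by (6). The matrices $y_j=Y/G$ stay in a compact set of positive definite matrices.

Uniformly for bounded $U$,
$$\tau\Sigma^{1/2}\Omega_j(K)\Sigma^{1/2}=I+(U-\bar U_j)^\top y_j^{-1}(U-\bar U_j)+o(1).$$
The closed loop therefore varies by $O(\beta/\sqrt\tau)=O(G/\tau)$ over $\mathcal E$. Linearizing in it gives
$$\min_{\Theta\in\mathcal E}J(K,\Theta)=J(K,\Theta_\star)-2\beta\|PL\Sigma\|_{\Omega_j(K)}+o(G/\tau)=J_\star+\frac G\tau\big(\Phi_j(U)+o(1)\big),$$
where
$$\Phi_j(U)=\|U\|_F^2-2\sqrt{\operatorname{tr}\Gamma+\|y_j^{-1/2}(U-\bar U_j)\|_\Gamma^2}.$$
Hence $\Phi_j(U_j)\le\Phi_j(U)+o(1)$, uniformly for bounded $U$.

*4) The shape.* Put $\omega_j=\|y_j^{-1/2}(U_j-\bar U_j)\|_F^2$ and $\psi_j=(\det y_j)^{1/m}$. By (15),
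$$\bar{\mathcal R}_{\tau_{j+1}}-\bar{\mathcal R}_{\tau_j}=G\mu_j\big(\|U_j\|_F^2+o(1)\big),\qquad\log\frac{\det Y_{\tau_{j+1}}}{\det Y_{\tau_j}}=\mu_j\big(\omega_j+o(1)\big).\tag{28}$$

Let $p$ and $q$ now be unit eigenvectors for $\lambda_{\min}(y_j)$ and $\nu$. One of $U=\pm\sqrt{\lambda_{\min}(y_j)\omega_j}\,pq^\top$ satisfies
$$\|y_j^{-1/2}(U-\bar U_j)\|_\Gamma^2\ge\nu\omega_j\ge\|y_j^{-1/2}(U_j-\bar U_j)\|_\Gamma^2.$$
Comparing values of $\Phi_j$ gives $\|U_j\|_F^2\le\lambda_{\min}(y_j)\omega_j+o(1)\le\psi_j\omega_j+o(1)$.

By (28) and $e^s-1\ge s$, the increment of $\bar{\mathcal R}_t$ over the epoch exceeds that of $m(\det Y_t)^{1/m}$ by at most $o(G\mu_j)$. Sum these bounds using (14), and apply (6). This gives
$$\operatorname{tr}y_j+\|\bar U_j\|_F^2\le m\psi_j+o(1).$$
Since $\operatorname{tr}y_j\ge m\psi_j$, with equality only for multiples of $I$, compactness yields $\bar U_j\to0$ and $y_j-\psi_jI\to0$.

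*5) The scale.* Define $\varphi_\psi(\omega)=\psi\omega-2\sqrt{\operatorname{tr}\Gamma+\nu\omega}$ for $\omega\ge0$. This function is strictly convex, with minimizer
$$\omega^\star(\psi)=\max\{0,\ \nu/\psi^2-\operatorname{tr}\Gamma/\nu\}.$$
By step 4, $\Phi_j(U_j)\ge\varphi_{\psi_j}(\omega_j)-o(1)$. The choice $U=\sqrt{\psi_j\omega^\star(\psi_j)}\,pq^\top$ gives $\Phi_j(U)=\min\varphi_{\psi_j}+o(1)$. Thus $\omega_j=\omega^\star(\psi_j)+o(1)$, and (28) becomes
$$\log\psi_{j+1}-\log\psi_j=\mu_j\Big(\frac{\omega^\star(\psi_j)}m-\frac12+o(1)\Big).$$

The drift is continuous, positive for $\psi<\gamma_\star$ and negative for $\psi>\gamma_\star$. Since $\sum\mu_j=\infty$ and $\mu_j\to0$, the sequence eventually enters and remains in each neighborhood of $\gamma_\star$.

Therefore $Y_t/G(t)\to\gamma_\star I$ and $r_t\to\gamma_\star$ along update times. Monotonicity and $\tau_{j+1}/\tau_j\to1$ extend this to all times. Equations (5), (6) and (19) give (10). ∎

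### F. Proof of Proposition IV.1

It suffices to verify Lemma A.3 for (13). We have $S^{-1}\succeq\hat H^{1/2}pp^\top\hat H^{1/2}/y$. If $y<g$, the choice of sign gives
$$b_j(K_j)\ge g\|S^{-1/2}v\|^2_{\hat\Sigma}\ge\|p^\top\hat H^{1/2}(\hat K-\bar K)+hq^\top\|^2_{\hat\Sigma}\ge\sigma^2h^2.\tag{29}$$
An epoch that is not a $\sigma^2h^2$-burst therefore has $S\succeq g\hat H^{-1}$. This proves parts (a) and (b).

Lemma A.4 uses only part (a). Hence $\hat\Theta_t\to\Theta_\star$, and the epochs with $y<g$ occupy $o(T)$ steps. It follows that $\bar{\mathcal R}_T=o(T)$ and $\bar K_t\to K_\star$.

If $y<g$, both the left side of part (c) and the third expression in (29) equal $h^2q^\top\hat\Sigma q+o(1)$. If $y\ge g$, then $\|K_j-K_\star\|^2\lesssim e_j$. Part (c) follows in both cases. ∎
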